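# Global Convergence of Nested Pseudo Likelihood in Social Interactions Models with Latent Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on which networks the nested pseudo likelihood (NPL) algorithm can be trusted in a logit social interactions model with group fixed effects and latent clusters. Let $B$ be the within-group demeaned interaction matrix, multiplied by one quarter of the peer effect. We show that three population properties hold for all covariate designs exactly when three indices of $B$ are at most one. The numerical abscissa governs uniqueness of the NPL fixed point, the numerical radius governs convergence from every starting value, and the operator norm governs convergence when groups are reclassified inside the loop. Strictly below the last two thresholds, the corresponding sample algorithms converge geometrically from all starting values with high probability. A unique and stable equilibrium is not enough: for every nonzero moderate peer effect, there are bounded-degree networks on which NPL converges to an estimate of the wrong sign. Weighting individuals by PageRank restores global convergence over the whole range of moderate interactions.

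**Keywords:** Classification, Global Convergence, Nested Pseudo Likelihood, Numerical Radius, PageRank, Social Interactions

**JEL Classifications:** C31, C35, C38, C57, C63.

## 1 Introduction

Binary choice models with peer effects are commonly estimated by iteration. The researcher guesses the conditional choice probabilities (CCPs), runs a logit regression on the covariates and the friends' average CCP, replaces the guess by the fitted values, and repeats. This is the nested pseudo likelihood (NPL) algorithm of Aguirregabiria and Mira (2007).

Lin, Shi and Zheng (2026), henceforth LSZ, bring it to a model with many groups, group fixed effects, and slopes that differ across latent clusters of groups. They assume that the peer effect $\gamma$ satisfies $|\gamma|<4$, which makes the equilibrium unique. They also keep their classification step outside the NPL loop, partly out of concern that a more elaborate update could destabilize it.

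We ask how much stability is lost by classifying inside the loop. To answer, one must also know when the loop is stable without classification. Both questions have exact answers. Let $W$ be the row-normalized adjacency matrix, let $M$ remove the group mean, and put $B=(\gamma/4)MWM$. For the population algorithms we prove the following equivalences, where $u$ ranges over complex unit vectors.

| Property, for all covariate designs | Necessary and sufficient condition |
|---|---|
| The truth is the only NPL fixed point | $\max_u\operatorname{Re}\langle u,Bu\rangle\le1$ |
| NPL converges to the truth from every start | $\max_u\lvert\langle u,Bu\rangle\rvert\le1$ |
| The same holds with classification inside the loop | $\max_u\lVert Bu\rVert\le1$ |

Nesting the classification therefore lowers the threshold for $|\gamma|$ by a factor of at most two, and star networks approach this factor. The extra failure is a self-confirming misclassification. A group placed in the wrong cluster acquires CCPs at which the wrong cluster fits it best.

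All three conditions can fail when $|\gamma|<4$. The equilibrium map contracts in the maximum norm, whereas a logit regression acts like a projection in a Euclidean norm. An error in the CCP of a popular individual is copied to everyone who names her. This does not increase its maximum norm, but it can greatly increase its Euclidean norm.

Besides the three equivalences, we make two contributions. We prove convergence of the sample algorithms from all starting values simultaneously, allowing the number of groups $G$ to grow with the group size $n$ as long as $\log G=o(n)$. We also show that PageRank weights in the logit step remove all three failures.

### 1.1 Related literature

Convergence theory for NPL in games is, to our knowledge, local. Kasahara and Shimotsu (2012) give a spectral condition at the true parameter under which the algorithm converges from a nearby start, and Blevins and Kim (2024) treat continuous time. Pesendorfer and Schmidt-Dengler (2010) show that NPL can reach a wrong limit in a game with several equilibria, when the data come from one that is unstable under best responses. Aguirregabiria and Marcoux (2021) study behavior near the local stability threshold and propose a spectral solver. Dearing and Blevins (2025) construct a different iteration that converges locally at every regular equilibrium.

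Our positive results are global, and their conditions involve only the network and the peer effect. In our negative results, best responses form a global contraction.

The model goes back to Brock and Durlauf (2001) and Lee, Li and Lin (2014), and Lin and Xu (2017) apply NPL to a large network. Recent work, including LSZ and Chadha (2026), assumes that the truth is an isolated NPL fixed point. The classifiers we consider are the Classifier-Lasso (C-Lasso) of Su, Shi and Phillips (2016) and its K-means limit (Bonhomme and Manresa, 2015).

Two ideas are borrowed from other fields. Summing a one-step inequality along a trajectory and passing to Fourier series is the method behind the circle criterion in control theory (Zames, 1966). The conflict between the two norms is familiar in temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997). Our PageRank weights are the emphatic weights of Sutton, Mahmood and White (2016), and the norm bound we use for them is that of Hallak, Tamar, Munos and Mannor (2016). Their contraction results concern linear projections on fixed regressors. In NPL the fit is nonlinear, one regressor moves with the iterate, and the cluster assignment may move too.

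Section 2 describes the model and the algorithms. Section 3 contains the convergence theory, Section 4 evaluates the thresholds on classes of networks, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Social Interactions Models

There are $G$ groups of $n$ individuals. In group $g$, individual $i$ names $N_i^g$ friends. The matrix $W_g$ has $(i,j)$ entry $1/N_i^g$ if $i$ names $j$, and zero otherwise. Networks and covariate matrices $X_g$ are treated as fixed.

Write $\theta_g=(\gamma_g,\beta_g')'$ for the slopes, $\zeta_g=(\mu_g,\theta_g')'$ for all parameters of the group, and
$$Z_g(P_g)=(\mathbf 1,\;W_gP_g,\;X_g)$$
for its regressors. With $\Lambda$ the logistic function, the true CCPs solve
$$P_{g0}=\Lambda\big(Z_g(P_{g0})\zeta_{g0}\big).$$
The outcomes $Y_{ig}$ are independent Bernoulli variables with means $P_{ig0}$. The true slopes take $K_0$ distinct values, which define the clusters.

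The slope space $\Theta$ is compact and convex and contains the true slopes in its interior. On $\Theta$ we have $|\gamma|\le\bar\gamma<4$, so the equilibrium is unique. The fixed effects are unrestricted.

We allow nonrandom weights $\omega_{ig}>0$; LSZ use unit weights. Define
$$\langle u,v\rangle_g=\frac1n\sum_i\omega_{ig}\bar u_iv_i,\qquad \langle u,v\rangle=\frac1G\sum_g\langle u_g,v_g\rangle_g .$$
Norms, adjoints and orthogonality refer to these inner products. Symbols without a group subscript are stacked over groups. The negative pseudo log-likelihood is
$$\Psi(\zeta;P)=\langle\mathbf 1,\log(1+\exp\eta)\rangle-\langle y,\eta\rangle,\qquad \eta=Z(P)\zeta .$$
The *sample* algorithms use $y=Y$, and the *population* algorithms use $y=P_0$.

### 2.1 Nested Pseudo Likelihood with a Given Partition

> **Algorithm 1.** Fix a partition of the groups into cells, each contained in one true cluster. Start from $P^0\in[0,1]^{nG}$ and repeat:
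>
> 1. Let $\zeta^{t+1}$ minimize $\Psi(\zeta;P^t)$ over $\mu\in\mathbb R^G$ and slopes in $\Theta$ that are constant on cells.
> 2. Set $P^{t+1}=\Lambda(Z(P^t)\zeta^{t+1})$.

A single cell gives the common-slope algorithm of LSZ. Singleton cells give their first step, and the true clusters give their last step after a correct classification.

### 2.2 Classification Inside the Loop

> **Algorithm 2.** Fix $K\ge K_0$ and $\rho\in[0,\infty]$. Proceed as in Algorithm 1, but in step 1 minimize
> $$\Psi(\zeta;P^t)+\frac\rho G\sum_g\prod_{k=1}^K|\theta_g-\vartheta_k|$$
> over $\mu\in\mathbb R^G$, slopes $\theta_g\in\Theta$ and centers $\vartheta_k\in\Theta$.

Finite $\rho$ gives the C-Lasso. The value $\rho=\infty$ means that every $\theta_g$ must equal a center, as in K-means.

Minimizations are exact, and ties are broken arbitrarily. A *run* is a sequence $(P^t)$ produced by an algorithm, and a *fixed point* is the value of a constant run. A fixed point is *attracting* if all runs from some neighborhood converge to it. The *plain logit start* is the fit of a fixed effects logit that omits the peer term.

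### 2.3 Three Network Indices

Let $M_g$ be the orthogonal projection on the complement of $\mathbf 1$, and let $B$ be block diagonal with blocks $B_g=(\gamma_{g0}/4)M_gW_gM_g$. Its numerical abscissa, numerical radius and operator norm are
$$a=\max_u\operatorname{Re}\langle u,Bu\rangle,\qquad r=\max_u|\langle u,Bu\rangle|,\qquad s=\max_u\|Bu\|,$$
where $u$ ranges over complex unit vectors. Each index is the maximum of its values over the blocks. It is standard that $a\le r\le s\le2r$.

A set $S$ of groups satisfies the *rank condition* with constant $c>0$ if
$$\frac1{|S|}\sum_{g\in S}\big\|M_g(W_gP_{g0},X_g)\theta\big\|_g^2\ge c|\theta|^2\quad\text{for all }\theta .$$
This condition identifies a slope vector shared by the groups in $S$.

## 3 Convergence Theory

### 3.1 The Population Algorithms

**Theorem 1.** *The population algorithms have the following properties.*

*(a) If $a\le1$, then $P_0$ is the only fixed point of Algorithm 1.*

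*(b) If $r\le1$, every run of Algorithm 1 converges to $P_0$. If $r<\kappa<1$, then for $t\ge1$,*
$$\|P^t-P_0\|\le(1-r/\kappa)^{-1/2}\kappa^{t-1}\|P^1-P_0\| .$$

*(c) If $s\le1$, every run of Algorithm 2 converges to $P_0$, and $\|P^{t+1}-P_0\|\le s\|P^t-P_0\|$ for $t\ge1$.*

The theorem needs no preliminary estimator and no assumption on the covariates. Part (c) holds for every penalty level and every $K\ge K_0$.

The proofs show why (b) and (c) differ. With a given partition, the feasible set is convex, and the first-order condition restricts the direction of the new error as well as its length. With classification, the feasible set is not convex, and only the length is controlled.

### 3.2 Sharpness of the Thresholds

A *design on* $(W,\omega,\gamma)$ consists of finitely many groups that all have this network, these weights and this peer effect, together with covariates, true coefficients and a slope space. In one-cluster designs, Algorithm 1 uses a single cell.

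**Theorem 2.** *Fix any network on $n\ge4$ individuals, any positive weights, and any $|\gamma|<4$. The following statements concern the population algorithms and designs on $(W,\omega,\gamma)$.*

*(a) Suppose $a>1$ and $|\gamma^*|<|\gamma|/r$. There is a one-cluster design with five groups and three covariates, satisfying the rank condition, in which Algorithm 1 has an attracting fixed point with peer coefficient $\gamma^*$. If $|\gamma^*|$ is small enough, the run from the plain logit start converges to it.*

*(b) Suppose $r>1$. There is a one-cluster design with four groups, satisfying the rank condition, in which Algorithm 1 fails to converge to $P_0$ from Lebesgue-almost every start.*

*(c) Suppose $s>1$. There is a two-cluster design with two covariates, in which every group satisfies the rank condition, such that Algorithm 2 with $K=2$ and $\rho=\infty$ has an attracting fixed point that misclassifies a group.*

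Theorems 1 and 2 give the three equivalences in the introduction, for each network and including the boundary cases.

The false fixed point in (a) survives small changes of the design. Moderate interactions therefore do not make the NPL fixed point unique, even generically. The truth still has the best pseudo-likelihood among all fixed points, but a single run need not find it.

If $a\le1<r$, no false fixed point exists, so the runs in (b) do not converge at all. If $r\le1<s$, group-by-group NPL recovers every slope vector in the design of (c), while the nested algorithm can remain trapped. This is the range in which separating classification from iteration, as LSZ do, improves the convergence guarantee.

### 3.3 Large Sample Theory

In this subsection $\Theta$ and the $K_0$ true slope vectors are fixed. Everything else may vary with $n$.

**Assumption 1.**

(i) The covariates and the true fixed effects are uniformly bounded.

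(ii) The operator norms $\|W_g\|$ are uniformly bounded.

(iii) The weights satisfy $\omega_{ig}\ge1$ and $\lim_{U\to\infty}\sup_{n,g}n^{-1}\sum_i\omega_{ig}1\{\omega_{ig}>U\}=0$.

With unit weights, (iii) is automatic, and (ii) follows from the bounded column sums in Assumption 1(v) of LSZ.

**Theorem 3.** *Let Assumption 1 hold and fix $\bar r<1$. There are constants $C,c>0$, $\kappa<1$ and $t_0$, independent of $n$ and $G$, for which the following statements hold.*

*(a) Suppose $r\le\bar r$ and every cell satisfies the rank condition with a fixed constant. With probability at least $1-CGe^{-cn}$, the sample Algorithm 1 has exactly one fixed point $\widehat P$, and every run satisfies $\|P^t-\widehat P\|\le C\kappa^t$. If $\log G=o(n)$, the associated parameters satisfy $\max_g|\widehat\zeta_g-\zeta_{g0}|=o_p(1)$.*

*(b) Suppose $s\le\bar r$, every group satisfies the rank condition with a fixed constant, and the cluster shares are bounded away from zero. With probability at least $1-CGe^{-cn}$, every run of the sample Algorithm 2 with $K=K_0$ and $\rho=\infty$ selects the true partition at all steps $t\ge t_0$. It converges geometrically to the fixed point of Algorithm 1 for that partition.*

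One event covers all starting values, so the start may depend on the data in any way, including $P^0=Y$. Part (a) shows that the output of the algorithm is the NPL estimator, with no search over fixed points. Part (b) shows that the limit of the nested algorithm equals the estimator that knows the clusters.

## 4 Thresholds in Friendship Networks

### 4.1 Unit Weights

**Proposition 1.** *Consider a group with unit weights and peer effect $\gamma$.*

*(a) If the column sums of $W$ are at most $H$, then $s\le|\gamma|\sqrt H/4$. For integer $H$, the supremum of $a$ over such networks equals this bound.*

*(b) If the network is undirected with degrees at most $\bar N$, then*
$$r\le\frac{|\gamma|(\bar N+1)}{8\sqrt{\bar N}},\qquad s\le\frac{|\gamma|\sqrt{\bar N}}4 .$$
*A group made of two stars with $\bar N$ leaves each attains both bounds and has $a=r$.*

Thus, if only an integer bound $H$ on the column sums is known, the exact requirement for each of the three properties is $|\gamma|\le4/\sqrt H$. On undirected networks with at most ten friends per person, the threshold is about $2.30$ with a given partition and about $1.26$ with nested classification.

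These are worst cases over covariates, and a given data set may behave well beyond them. For comparison, the largest peer effect that LSZ estimate in the Add Health data is $0.688$. At that value, $s<1$ whenever the column sums are at most 33.

No nonzero peer effect is safe on all sparse networks.

**Corollary 1.** *Let $0<|\gamma_0|<4$. There is a sequence of one-cluster designs with $G=5$, $n\to\infty$, unit weights, three covariates and undirected networks of bounded degree, satisfying Assumption 1 and the rank condition with a fixed constant, with the following property. From the plain logit start, the sample Algorithm 1 converges with probability tending to one. The peer coefficient at its limit converges in probability to a number whose sign is opposite to that of $\gamma_0$.*

### 4.2 Centrality Weights

The remedy is to fit more closely those individuals whose CCPs enter many other equations.

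**Proposition 2.** *(a) On undirected networks, the weights $\omega_{ig}=\max\{N_i^g,1\}$ give $s\le\bar\gamma/4$.*

*(b) On arbitrary networks, the PageRank weights*
$$\omega_g=\big(I-\tfrac{\bar\gamma}4W_g'\big)^{-1}\mathbf 1$$
*give $s\le\sqrt{\bar\gamma/4}$. If the column sums of the $W_g$ are uniformly bounded, these weights satisfy Assumption 1(ii) and (iii).*

With PageRank weights, all conclusions of Theorem 1 hold on every network and for every $\bar\gamma<4$. Theorem 3 applies under any fixed bound on the column sums, however large. Since $\omega_{ig}\ge1$, the rank condition with unit weights implies the weighted one.

## 5 Conclusion

Uniqueness of the equilibrium does not make NPL reliable in a social interactions model. Uniqueness of the NPL fixed point, global convergence, and global convergence with nested classification each have their own exact threshold, computable from the network. PageRank weights put every moderate peer effect below all three. The weights do change the estimator. We have proved that it is consistent, but have not derived its limiting distribution or its incidental parameter bias.

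# Appendices

Appendix A proves the main results and states the lemmas they use. Appendix B proves the lemmas.

Write $e^t=P^t-P_0$, $\eta^t=\operatorname{logit}P^t$ and $\eta_0=\operatorname{logit}P_0$. Functions and powers act on vectors entrywise, and $\operatorname{osc}h=\max_ih_i-\min_ih_i$. The *dummies* are the group indicator vectors. In products such as $\gamma_0W$, each block carries its own coefficient. Both algorithms satisfy
$$\begin{aligned}\eta^{t+1}-\eta_0&=Z(P^t)(\zeta^{t+1}-\zeta_0)+\gamma_0We^t\\&=Z(P_0)(\zeta^{t+1}-\zeta_0)+\gamma^{t+1}We^t.\end{aligned}\tag{A.1}$$

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Let $\mathrm{KL}(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$.

**Lemma A.1.** *For $p,p'\in(0,1)$, put $d=p'-p$ and $h=\operatorname{logit}p'-\operatorname{logit}p$. Then*
$$dh\ge4d^2+\tfrac43d^4,\qquad 2d^2+\tfrac13d^4\le\mathrm{KL}(p,p')\le h^2/8 .$$

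**Lemma A.2.** *Any real vectors $v_1,\dots,v_T$ satisfy*
$$\sum_{t<T}\langle v_{t+1},Bv_t\rangle\le r\sum_{t\le T}\|v_t\|^2.$$
*If $r<\kappa<1$, $\delta\ge0$ and $\|v_{t+1}\|^2\le\langle v_{t+1},Bv_t\rangle+\delta$ for all $t<T$, then*
$$\|v_T\|^2\le\frac1{1-r/\kappa}\Big(\kappa^{2(T-1)}\|v_1\|^2+\frac\delta{1-\kappa^2}\Big).$$

**Proof of Theorem 1.** In both algorithms, the first-order conditions for the fixed effects give $Me^t=e^t$ for $t\ge1$.

*Parts (a) and (b).* The feasible set is convex and contains $\zeta_0$. Optimality of $\zeta^{t+1}$ therefore gives
$$\langle e^{t+1},Z(P^t)(\zeta^{t+1}-\zeta_0)\rangle\le0.$$
Pair the first line of (A.1) with $e^{t+1}$ and apply Lemma A.1. For $t\ge1$,
$$\|e^{t+1}\|^2+\tfrac13\langle\mathbf 1,(e^{t+1})^4\rangle\le\langle e^{t+1},Be^t\rangle.\tag{A.2}$$
At a fixed point, the right side is at most $a\|e\|^2$, so $a\le1$ forces $e=0$. Also, $P_0$ is a fixed point because $\zeta_0$ minimizes $\Psi(\cdot;P_0)$.

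If $r\le1$, sum (A.2) over $t$ and use Lemma A.2. This gives $\sum_{t\ge2}\langle\mathbf 1,(e^t)^4\rangle\le3\|e^1\|^2$, so $e^t\to0$. The rate follows from Lemma A.2 with $\delta=0$.

*Part (c).* Up to a constant, $\Psi$ equals $\langle\mathbf 1,\mathrm{KL}(P_0,\Lambda(\eta))\rangle$. Compare the minimizer with the following candidate. Take the true slopes, and take centers that include them, so that the penalty vanishes. As the intercept of group $g$, take $\mu_{g0}$ minus the weighted mean of $\gamma_{g0}W_ge_g^t$.

The candidate has index $\eta_0+\gamma_0MWe^t=\eta_0+4Be^t$. Since the penalty is nonnegative, Lemma A.1 gives
$$\|e^{t+1}\|^2+\tfrac16\langle\mathbf 1,(e^{t+1})^4\rangle\le\|Be^t\|^2\le s^2\|e^t\|^2 .$$
If $s\le1$, the quartic terms are again summable, so $e^t\to0$. ∎

### A.2 Proof of Theorem 2

**Lemma A.3.** *Consider one group, and let $D$ be diagonal with entries in $(0,1/4]$. Define $T_Dv=D(\gamma Wv+m\mathbf 1)$, where $m$ is chosen so that $T_Dv\perp\mathbf 1$. Then $T_D$ has spectral radius at most $|\gamma|/4$. So does $B$.*

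**Lemma A.4.** *If $n\ge3$ and $MW\ne0$, then $\mathbf 1$, $\operatorname{logit}p$ and $Wp$ are linearly independent for a dense set of $p\in(0,1)^n$.*

We call such a vector $p$ an *anchor*. We also use two standard facts.

*The Jacobian.* Let $P$ be a fixed point of the population Algorithm 1 with one cell, interior slopes and peer coefficient $\gamma^*$. Suppose that the dummies, $WP$ and the covariates are linearly independent. By strict convexity and the implicit function theorem, the update is smooth near $P$, jointly in the CCPs, the covariates and $y$. With $D=\operatorname{diag}(P(1-P))$, its Jacobian maps $v$ to
$$v^+=D\big(Z(P)\xi+\gamma^*Wv\big).\tag{A.3}$$
The parameter change $\xi$ is determined by the differentiated first-order conditions:
$$v^+\perp\text{dummies and covariates},\qquad\langle WP,v^+\rangle=\langle P_0-P,Wv\rangle.\tag{A.4}$$

*Persistence.* Suppose that a smooth map depends smoothly on a parameter, and that its Jacobian at a fixed point has spectral radius below one. In a suitable norm, the map is then a contraction of a small ball into itself. The same ball works for all nearby parameters, and the fixed point varies continuously.

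**Proof of part (a).** Choose a real unit vector $u\perp\mathbf 1$ with $\langle u,Bu\rangle=a$, and put $w=\langle u,Wu\rangle=4a/\gamma$. The even function
$$\phi(\sigma)=\big\langle\sigma u,\ \operatorname{logit}(\tfrac12\mathbf 1+\sigma u)-\gamma\sigma Wu\big\rangle$$
equals $4(1-a)\sigma^2+O(\sigma^4)$ near zero. It tends to $+\infty$ as $\sigma\uparrow1/(2\|u\|_\infty)$. Hence there are $\sigma_1,\sigma_2$ with $\phi(\sigma_1)=-\phi(\sigma_2)<0$.

Take an anchor $p$. On five groups define
$$f=(\sigma_1u,-\sigma_1u,\sigma_2u,-\sigma_2u,0),\qquad P^*=(\tfrac12\mathbf 1,\tfrac12\mathbf 1,\tfrac12\mathbf 1,\tfrac12\mathbf 1,p),$$
and set $P_0=P^*+f$. With $W^\dagger$ the adjoint of $W$, the covariates are
$$x_1=\operatorname{logit}P_0-\gamma WP_0,\qquad x_2=\operatorname{logit}P^*-\gamma^*WP^*,\qquad x_3=W^\dagger f-wf .$$
With zero fixed effects, $P_0$ is the equilibrium for the slopes $(\gamma,1,0,0)$, and $P^*$ is the equilibrium for $(\gamma^*,0,1,0)$. Let $\Theta$ contain all these slope vectors in its interior.

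The five blocks of $f$ sum to zero, and $\phi(\sigma_1)+\phi(\sigma_2)=0$. It follows that $f$ is orthogonal to $WP^*$, $x_2$ and $x_1$. It is also orthogonal to $\mathbf 1$ and to $x_3$ within each group. These are the first-order conditions at $P^*$, so $P^*$ is a fixed point with peer coefficient $\gamma^*$.

*Ranks.* Suppose $c_0WP^*+c_1x_1+c_2x_2+c_3x_3$ is constant within groups. Pairing it with the restriction of $f$ to the first two groups gives $c_1\phi(\sigma_1)=0$, so $c_1=0$. The fifth group then gives $c_0=c_2=0$. Finally, $Mx_3\ne0$, since otherwise $B^\dagger u=au$, contradicting Lemma A.3. Thus $c_3=0$.

The vector $f$ is orthogonal to the dummies and covariates, but $\langle f,WP_0\rangle=w\|f\|^2\ne0$. So the rank condition holds at $P_0$ as well.

*Attraction.* Let $v$ be an eigenvector of the Jacobian at $P^*$ with eigenvalue $\lambda\neq0$. By (A.4), $Mv=v$ and $v\perp x_3$. The latter means that $\langle f,Wv\rangle=w\langle f,v\rangle$. Since $D=I/4$ on the first four groups, (A.3) gives
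$$4\lambda\langle f,v\rangle=\gamma^*w\langle f,v\rangle .$$
If $\langle f,v\rangle\ne0$, then $|\lambda|=|\gamma^*/\gamma|\,a<1$.

If $\langle f,v\rangle=0$, then (A.4) makes $v$ orthogonal to all regressors. Hence $\lambda\langle v,D^{-1}v\rangle=\gamma^*\langle v,Wv\rangle$. As $D^{-1}\ge4I$, we get $|\lambda|\le|\gamma^*/\gamma|\,r<1$. Therefore $P^*$ is attracting.

When $\gamma^*=0$, the plain logit start is exactly $P^*$. This start and the update depend smoothly on $\gamma^*$, while $P^*$ does not depend on it. Persistence gives the last claim. ∎

**Proof of part (b).** Choose a complex unit vector $u\perp\mathbf 1$ such that $\lambda=\langle u,Bu\rangle$ has modulus $r$. Let $\tau$ be a primitive cube root of unity, and take an anchor $p$. On four groups put
$$\mathbf u=(u,\tau u,\tau^2u,0),\qquad P_0=(\tfrac12\mathbf 1,\tfrac12\mathbf 1,\tfrac12\mathbf 1,p).$$
Let $V$ be the real span of $\operatorname{Re}\mathbf u$ and $\operatorname{Im}\mathbf u$, and let $\Pi$ be the orthogonal projection on $V$.

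Since $1+\tau^2+\tau^4=0$, the vector $\bar{\mathbf u}$ is orthogonal to $\mathbf u$ and to $B\mathbf u$. So $\mathbf u$ and $\bar{\mathbf u}$ are orthogonal eigenvectors of $\Pi B$, with eigenvalues $\lambda$ and $\bar\lambda$. Consequently,
$$\|\gamma\Pi Wv\|=4r\|v\|\qquad(v\in V).\tag{A.5}$$
Moreover, $V$ is orthogonal to every vector whose first three blocks are equal.

The first covariate is $x_1=\operatorname{logit}P_0-\gamma WP_0$, with true coefficient one. The other covariates have true coefficient zero. They form a basis of the vectors that vanish on the fourth group and are orthogonal to $V$ and the dummies. The rank condition holds, because the fourth group determines the first two slopes and the basis determines the rest.

Let $\Theta$ be a box whose range for the peer coefficient excludes zero. Given the first two slopes and the CCPs, the unconstrained optimum of the remaining coefficients is continuous, and hence bounded. Choose their ranges wide enough that they never bind.

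Let $v^t$ be $e^t$ with its fourth block set to zero. The first-order conditions give $v^t\in V$ for $t\ge1$. Projecting the fitted index on $V$ gives
$$\Pi\operatorname{logit}(\tfrac12\mathbf 1+v^{t+1})=\gamma^{t+1}\Pi Wv^t\qquad(t\ge0).\tag{A.6}$$
Outside a proper affine subspace of starting values, $\Pi Wv^0\ne0$. Then (A.5) and (A.6) show inductively that $v^t\ne0$ for all $t$.

Suppose such a run converges to $P_0$. By (A.1) and the rank condition, $\gamma^t\to\gamma$. The left side of (A.6) is $4v^{t+1}+O(\|v^{t+1}\|^3)$, so $\|v^{t+1}\|/\|v^t\|\to r>1$. This contradicts $v^t\to0$. ∎

**Proof of part (c).** The true slope vectors are $\vartheta_{10}=(\gamma,1,0)$ and $\vartheta_{20}=(\gamma,0,1)$, and all true fixed effects are zero. Choose an anchor $p$ with $4r\max_ip_i<1$. As $n\ge4$, there is a vector $z$ outside the span of $\mathbf 1$, $\operatorname{logit}p$ and $Wp$.

For $k=1,2$, cluster $k$ contains $J$ identical anchor groups. Their $k$th covariate is $\operatorname{logit}p-\gamma Wp$, and their other covariate is $z$. Each has true CCPs $p$ and satisfies the rank condition.

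Cluster 1 also contains one test group. Choose a real unit vector $u\perp\mathbf 1$ with $\|Bu\|=s$, and put $P^*=\frac12\mathbf 1+\sigma u$. The test group has covariates
$$x_1=-\tfrac\gamma2W\mathbf 1,\qquad x_2=\operatorname{logit}P^*-\gamma WP^*,$$
so its true CCPs are $\frac12\mathbf 1$.

Let $L_0(\vartheta)$ be the Kullback–Leibler loss of the test group at the current CCPs, minimized over its intercept. Define $L_1$ and $L_2$ likewise for the two anchor types.

At current CCPs $P^*$, the slopes $\vartheta_{20}$ give the test group the index $\mu\mathbf 1+\operatorname{logit}P^*$. The optimal intercept is zero because $u\perp\mathbf 1$, so the fit is $P^*$ again. The slopes $\vartheta_{10}$ give the index $\mu\mathbf 1+\gamma\sigma Wu$. Using $\mathrm{KL}(\frac12,\Lambda(h))=h^2/8+O(h^4)$, we find
$$L_0(\vartheta_{20})=2\sigma^2+O(\sigma^4),\qquad L_0(\vartheta_{10})=2s^2\sigma^2+O(\sigma^4).$$
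Fix $\sigma>0$ so small that the wrong slopes fit strictly better.

First consider CCPs that agree across copies of each anchor type. The centers then minimize
$$\min_kL_1(\vartheta_k)+\min_kL_2(\vartheta_k)+\epsilon\min_kL_0(\vartheta_k),\qquad\epsilon=1/J .$$
At $\epsilon=0$ and CCPs $(p,p,P^*)$, the only minimizer is the true pair, up to order. By compactness, all minimizers are near this pair when $\epsilon$ and the CCPs are near these values. They then assign the anchors correctly and assign the test group to cluster 2.

With this assignment fixed, the implicit function theorem makes the update smooth in $\epsilon$, the CCPs, and the data of the test group. At $\epsilon=0$ the update fixes $(p,p,P^*)$, and its Jacobian is block triangular.

For an anchor block, (A.3) and (A.4) give $\lambda\langle v,D^{-1}v\rangle=\gamma\langle v,Wv\rangle$ and $Mv=v$ for every eigenpair with $\lambda\ne0$. Hence $|\lambda|\le4r\max_ip_i<1$. The test block has the form $T_D$, which is stable by Lemma A.3. By persistence, a stable misclassifying fixed point exists for large $J$.

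It also survives a small change of the test group. Move its true CCPs to a nearby anchor $p'$, set $x_1=\operatorname{logit}p'-\gamma Wp'$, and move $x_2$ off the span of $\mathbf 1$, $x_1$ and $Wp'$. Every group now satisfies the rank condition.

It remains to allow CCPs that differ across copies. The optimal partition is unique at the fixed point, so it is locally constant. Perturbations that sum to zero across copies leave the slopes unchanged to first order. The Jacobian acts on them by maps of the form $T_D$. So the fixed point is attracting in the full space. ∎

### A.3 Proof of Theorem 3

Put $\nu=Y-P_0$ and $q=\bar\gamma/4$. By Assumption 1(iii), $\langle\mathbf 1,\mathbf 1\rangle_g$ lies between one and a constant.

Suppose $|\langle\nu_g,\mathbf 1\rangle_g|\le\delta$ with $\delta$ small. The weighted mean of $Y_g$ is then bounded away from zero and one. For $t\ge1$ it equals the weighted mean of $P_g^t$, so the fitted intercepts are uniformly bounded. Thus all $\zeta_g^t$ lie in a fixed compact convex set $\mathcal Z=[-\bar\mu,\bar\mu]\times\Theta$. We take $\bar\mu\ge\sup|\mu_{g0}|+4$.

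For $\boldsymbol\zeta\in\mathcal Z^L$, let $\Gamma_{g,\boldsymbol\zeta}$ be the composition of the $L$ corresponding maps $P\mapsto\Lambda(Z_g(P)\zeta)$. It is $q^L$-Lipschitz in the maximum norm. Let $\mathcal R_{g,L}$ be the union of the images of $[0,1]^n$ under these compositions. Every run has $P_g^t\in\mathcal R_{g,L}$ for $t\ge L$.

**Lemma A.5.** *For every $\delta>0$ and $L\ge1$ there are constants $L',C',c'$ such that the following holds with probability at least $1-C'Ge^{-c'n}$. For all $g$, $P\in\mathcal R_{g,L'}$ and $\boldsymbol\zeta\in\mathcal Z^L$, every column $f$ of $Z_g(P)$ or of $W_g\,\partial\Gamma_{g,\boldsymbol\zeta}(P)/\partial\boldsymbol\zeta'$ satisfies $|\langle\nu_g,f\rangle_g|\le\delta$.*

We work on this event. Until $\delta$ and $L$ are chosen, constants denoted by $C$ do not depend on them. "Eventually" means after a number of steps that may depend on $\delta$ and $L$, but not on $n$, $G$ or the run.

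**Proof of part (a).** The cells are solved separately, so we may assume there is only one.

*Step 1: every run approaches the truth.* For $t\ge L'$, optimality gives
$$\langle e^{t+1},Z(P^t)(\zeta^{t+1}-\zeta_0)\rangle\le\langle\nu,Z(P^t)(\zeta^{t+1}-\zeta_0)\rangle\le C\delta .$$
Also, $\|e^t-Me^t\|_\infty\le\delta$. The derivation of (A.2) now yields
$$\|e^{t+1}\|^2\le\langle e^{t+1},Be^t\rangle+C\delta.$$
By Lemma A.2, eventually $\|e^t\|\le C\sqrt\delta$. Apply $M$ to the second line of (A.1). Since the indices are bounded, the rank condition gives $|\theta^t-\theta_0|\le C\sqrt\delta$ eventually.

Fix a group and let $h^t=\eta_g^t-\eta_{g0}$. Then $e_g^t=D^th^t$, where $D^t$ is diagonal with entries at most $1/4$ and bounded away from zero. Since the weighted mean of $e_g^t$ is at most $\delta$ in absolute value, $\min h^t\le C\delta$ and $\max h^t\ge-C\delta$.

The entries of $W_ge_g^t$ lie between $\min(0,\min h^t)/4$ and $\max(0,\max h^t)/4$. So (A.1) gives
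$$\operatorname{osc}h^{t+1}\le q\operatorname{osc}h^t+C\sqrt\delta.$$
It follows that eventually $\|h^t\|_\infty\le C\sqrt\delta$, and hence
$$\max_g\big(|\zeta_g^t-\zeta_{g0}|+\|e_g^t\|_\infty\big)\le C\sqrt\delta.\tag{A.7}$$
For small $\delta$, the slopes are therefore eventually interior.

*Step 2: comparison of two runs.* Mark a second run by tildes. Put $d^t=P^t-\widetilde P^t$ and $\xi^t=\zeta^t-\widetilde\zeta^t$. Then $Md^t=d^t$ for $t\ge1$, and
$$\eta^{t+1}-\widetilde\eta^{t+1}=Z(P^t)\xi^{t+1}+\widetilde\gamma^{t+1}Wd^t.\tag{A.8}$$
The first-order conditions of the two runs eventually give
$$\begin{aligned}\langle d^{t+1},Z(P^t)\xi^{t+1}\rangle&=\langle Y-\widetilde P^{t+1},Z(P^t)\xi^{t+1}\rangle\\&=(\gamma^{t+1}-\widetilde\gamma^{t+1})\langle\nu-\widetilde e^{\,t+1},Wd^t\rangle.\end{aligned}\tag{A.9}$$
Define three bounded sequences by
$$x_t=\|d^t\|,\qquad b_t^2=\frac1G\sum_g|\xi_g^t|^2,\qquad z_t^2=\frac1G\sum_g\|d_g^t\|_\infty^2 .$$
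Eventually they satisfy
$$b_{t+1}\le C(x_{t+1}+x_t),\qquad z_{t+1}\le qz_t+Cb_{t+1}.\tag{A.10}$$
Both bounds follow from (A.8). For the first, (A.7) extends the rank condition from $P_0$ to $P^t$. This controls the slope difference, and the intercept differences follow because $\omega_{ig}\ge1$.

Next, write $P_g^t$ and $\widetilde P_g^t$ as $L$-fold compositions applied to the CCPs at time $t-L$. Change the parameters first, using the mean value theorem and Lemma A.5. Then change the initial CCPs, using the Lipschitz constant $q^L$. Averaging over groups gives
$$|\langle\nu,Wd^t\rangle|\le C\delta\sum_{j=0}^{L-1}b_{t-j}+Cq^Lz_{t-L}.$$
Pair (A.8) with $d^{t+1}$, and use Lemma A.1, (A.7) and (A.9). Eventually,
$$\begin{aligned}x_{t+1}^2\le{}&\langle d^{t+1},Bd^t\rangle+C\sqrt\delta\,x_{t+1}x_t\\&+Cb_{t+1}\Big(\sqrt\delta\,x_t+\delta\sum_{j=0}^{L-1}b_{t-j}+q^Lz_{t-L}\Big).\end{aligned}\tag{A.11}$$

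*Step 3: the two runs merge.* Fix $\kappa\in(\max\{\bar r,q\},1)$, and write $[x]_T^2=\sum_{t=1}^T\kappa^{-2t}x_t^2$. Below, $O(1)$ collects the finitely many early terms and does not depend on $T$, $n$, $G$ or the runs. Since $q<\kappa$, (A.10) gives
$$[b]_T+[z]_T\le C[x]_T+O(1).$$
Multiply (A.11) by $\kappa^{-2(t+1)}$ and sum over $t$. Apply Lemma A.2 to the vectors $\kappa^{-t}d^t$, and the Cauchy–Schwarz inequality to the other terms. The result is
$$(1-\bar r/\kappa)[x]_T^2\le C\big(\sqrt\delta+\delta L\kappa^{-L}+(q/\kappa)^L\big)[x]_T^2+O(1).$$
Choose $L$ large and then $\delta$ small, so that the coefficient on the right is at most half of that on the left. Then $[x]_T=O(1)$, and so $x_t$ and $b_t$ are $O(\kappa^t)$.

Taking $\widetilde P^t=P^{t+1}$ shows that every run and its parameters converge geometrically. The limit is a fixed point by continuity of $\Psi$. Any two runs have the same limit, so the fixed point is unique.

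Finally, if $\log G=o(n)$, then for every small $\delta$ the bound (A.7) holds at the fixed point with probability tending to one. This proves consistency. ∎

**Proof of part (b).** For $t\ge L'$ and parameters in $\mathcal Z$, the sample and population criteria of each group differ by at most $C\delta$. The candidate used for Theorem 1(c) lies in $\mathcal Z$, so
$$\|e^{t+1}\|^2\le\bar r^2\|e^t\|^2+C\delta .$$
Eventually, then, $\|e^t\|^2\le C\delta$. By (A.1) and the rank condition for each group,
$$|\theta_g^{t+1}-\theta_{g0}|\le C\big(\|e_g^{t+1}\|_g+\|e_g^t\|_g\big).\tag{A.12}$$

The cluster shares are bounded below. So at each sufficiently late step, every cluster contains a group whose fitted slopes are within $C\sqrt\delta$ of the truth. For small $\delta$, this matches the $K_0$ centers one to one with the true slope vectors, with error at most $C\sqrt\delta$.

Given the centers, each group minimizes its own loss. Compare its choice with the center matched to its true cluster, using the same candidate intercept as before. This gives
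$$\|e_g^{t+1}\|_g^2\le\bar r^2\|e_g^t\|_g^2+C\sqrt\delta\quad\text{for every }g.$$
By (A.12), eventually $\max_g|\theta_g^t-\theta_{g0}|\le C\delta^{1/4}$. For small $\delta$, every group is then correctly classified.

From that point on, each step is a step of Algorithm 1 for the true partition. Part (a) applies because $r\le s$. ∎

### A.4 Proofs of Propositions 1 and 2

The row sums of $W$ are at most one, so $|(Wv)_i|^2\le\sum_jW_{ij}|v_j|^2$. Therefore
$$\|W\|^2\le\max_j\frac{(W'\omega)_j}{\omega_j}.\tag{A.13}$$

**Proof of Proposition 1.** Both bounds on $s$ follow from (A.13), since column sums are at most $\bar N$ in part (b). On an undirected network,
$$\begin{aligned}|\bar u'Wu|&\le\sum_{\text{edges }\{i,j\}}\Big(\frac1{N_i}+\frac1{N_j}\Big)|u_i||u_j|\\&\le\frac{\bar N+1}{\sqrt{\bar N}}\sum_{\text{edges }\{i,j\}}\frac{|u_i||u_j|}{\sqrt{N_iN_j}}\le\frac{\bar N+1}{2\sqrt{\bar N}}\sum_i|u_i|^2 .\end{aligned}$$
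This gives the bound on $r$.

For the lower bounds, take two copies of a network and test vectors $(u,-u)$. Both these vectors and their images under $W$ have mean zero, so $M$ plays no role.

On a star, let $u$ equal one at the center and $\pm\bar N^{-1/2}$ at the leaves. Then $u'Wu/u'u=\pm(\bar N+1)/(2\sqrt{\bar N})$, and we choose the sign of $\gamma$. The indicator of the center attains the norm $\sqrt{\bar N}$.

On a complete $H$-ary tree of depth $L$, let each individual other than the root name her parent. The column sums are at most $H$. Put $u=(\pm H^{-1/2})^k$ at depth $k$. Then $u'Wu/u'u=\pm\sqrt H\,L/(L+1)$. Letting $L\to\infty$ completes part (a). ∎

**Proof of Proposition 2.** In (a), $(W'\omega)_j=N_j\le\omega_j$, so $\|W\|\le1$ by (A.13).

In (b), with $q=\bar\gamma/4$, we have $\omega=\sum_{k\ge0}q^k(W')^k\mathbf 1\ge\mathbf 1$ and $qW'\omega=\omega-\mathbf 1$. Thus $\|W\|\le q^{-1/2}$ and $s\le\sqrt q$.

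Suppose the column sums are at most $H$. The first $m$ terms of the series have sum bounded entrywise by $A_m=\sum_{k<m}H^k$. The remainder has mean at most $q^m/(1-q)$, because the row sums are at most one. Whenever $\omega_i>2A_m$, the remainder accounts for at least half of $\omega_i$. Hence
$$\frac1n\sum_i\omega_i1\{\omega_i>2A_m\}\le\frac{2q^m}{1-q},$$
which proves Assumption 1(iii). ∎

### A.5 Proof of Corollary 1

By Proposition 1, two sufficiently large stars give $a>1$. Take the design of Theorem 2(a), with a small $\gamma^*$ whose sign is opposite to that of $\gamma_0$. Enlarge each of its five groups to $m$ disjoint copies of itself, sharing one fixed effect. Degrees, covariate values, equilibrium CCPs and the rank constant are unchanged.

The plain logit start and all later iterates agree across copies. On such profiles, the sample algorithm is the algorithm of the original design with $y$ equal to the outcome frequencies across copies. These frequencies converge in probability to $P_0$ as $m\to\infty$. Persistence with respect to $(\gamma^*,y)$ shows that the run converges with probability tending to one, and that its limiting peer coefficient tends to $\gamma^*$ in probability. ∎

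## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

The derivative of the logit function is $1/(x(1-x))\ge4+16(x-\frac12)^2$. Integrating over an interval of length $|d|$ gives $|h|\ge4|d|+\frac43|d|^3$. Applying this bound inside
$$\mathrm{KL}(p,p')=\int_p^{p'}(\operatorname{logit}p'-\operatorname{logit}x)\,dx$$
gives the lower bound on $\mathrm{KL}$. As a function of $h$, the divergence vanishes at zero together with its derivative, and its second derivative is at most $1/4$. This gives the upper bound. ∎

### B.2 Proof of Lemma A.2

Put $u(\varphi)=\sum_{t\le T}v_t\exp(\mathrm it\varphi)$. By orthogonality of the exponentials,
$$\begin{aligned}\sum_{t<T}\langle v_{t+1},Bv_t\rangle&=\frac1{2\pi}\int_0^{2\pi}\exp(\mathrm i\varphi)\langle u(\varphi),Bu(\varphi)\rangle\,d\varphi\\&\le\frac r{2\pi}\int_0^{2\pi}\|u(\varphi)\|^2d\varphi=r\sum_{t\le T}\|v_t\|^2 .\end{aligned}$$
For the second claim, let $S=\sum_{t\le T}\kappa^{-2t}\|v_t\|^2$. Multiply the hypothesis by $\kappa^{-2(t+1)}$, sum over $t$, and apply the first claim to the vectors $\kappa^{-t}v_t$. This gives
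$$S\le\kappa^{-2}\|v_1\|^2+\frac r\kappa S+\frac{\delta\kappa^{-2T}}{1-\kappa^2}.$$
The claim follows from $\|v_T\|^2\le\kappa^{2T}S$. ∎

### B.3 Proof of Lemma A.3

Let $v=Dh$ be real and orthogonal to $\mathbf 1$. Then $\min h\le0\le\max h$. So $\|h\|_\infty\le\operatorname{osc}h$, and the entries of $Wv$ lie in $[\frac14\min h,\frac14\max h]$.

Hence $T_Dv=Dh^+$ with $\operatorname{osc}h^+\le\frac{|\gamma|}4\operatorname{osc}h$. The range of $T_D$ is orthogonal to $\mathbf 1$, so iterating this bound proves the first claim. For $D=I/4$, the map $T_D$ agrees with $B$ on the complement of $\mathbf 1$, and $B\mathbf 1=0$. ∎

### B.4 Proof of Lemma A.4

The Gram determinant of $M\operatorname{logit}p$ and $MWp$ is real analytic in $p$. It suffices to show that it is not identically zero.

Suppose it is, and let $\iota_i$ be the $i$th coordinate vector. Divide the first vector by $\operatorname{logit}p_i$ and let $p_i\uparrow1$. We find that $MWp$ is a multiple of $M\iota_i$ whenever $p_i=1$ and the other coordinates lie in $(0,1)$.

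Such vectors span $\mathbb R^n$. So the range of $MW$ lies in the span of $M\iota_i$, for every $i$. Since $n\ge3$, the vectors $M\iota_1$ and $M\iota_2$ are independent. Thus $MW=0$, a contradiction. ∎

### B.5 Proof of Lemma A.5

The derivatives of $\Lambda$, the covariates and the row sums of $W_g$ are bounded. By the chain rule, each column $f$ in the statement is bounded by a constant $A$ and is $A$-Lipschitz in $(P,\boldsymbol\zeta)$ for the maximum norm. Here $A$ depends on $L$, but not on $n$ or $g$. Let $\bar\omega$ bound $\langle\mathbf 1,\mathbf 1\rangle_g$, so that
$$|\langle\nu_g,f-f'\rangle_g|\le\bar\omega\|f-f'\|_\infty.$$

Choose $L'$ with $\bar\omega Aq^{L'}\le\delta/4$. Every $P\in\mathcal R_{g,L'}$ is within $q^{L'}$ of $\Gamma_{g,\boldsymbol\zeta'}(0)$ for some $\boldsymbol\zeta'\in\mathcal Z^{L'}$. The latter vector is Lipschitz in $\boldsymbol\zeta'$, uniformly in $n$ and $g$.

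A finite grid in $\mathcal Z^{L'}\times\mathcal Z^L$ therefore yields nonrandom vectors $f'$ that approximate every $f$ within $\delta/(2\bar\omega)$. Their number is bounded independently of $n$ and $g$.

By Assumption 1(iii), choose $U$ so that individuals with $\omega_{ig}>U$ contribute at most $\delta/4$ to $|\langle\nu_g,f'\rangle_g|$. By Hoeffding's inequality, the remaining sum exceeds $\delta/4$ in absolute value with probability at most $2\exp(-n\delta^2/(8U^2A^2))$. A union bound over the grid and the $G$ groups finishes the proof. ∎
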